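# Exact minimax rates for the Wasserstein distance between sparse mixing measures in topic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the Wasserstein distance between the mixing measures of two documents in a topic model. The corpus has $n$ documents of length $N$, over $p$ words and $K$ topics. The two documents have $\tau$-sparse weights, and the topic matrix has restricted condition number at least $\kappa$. The lower bound of Bing, Bunea and Niles-Weed differs from the known upper bound by logarithmic factors and by powers of $\kappa$. We determine the rate up to universal constants in the balanced design underlying their bound, under explicit sample size conditions, for $3\le\tau\lesssim K/\log^5K$. When topics are compared in total variation, the rate is
$$\frac1\kappa\sqrt{\frac{\tau\log(K/\tau)}{N}}+\sqrt{\frac{pK}{nN\log p}},$$
truncated at one. The first term is sharp for every metric equivalent to total variation. Its logarithm is in the numerator: estimating this single number is as hard as estimating both weight vectors, even far above the threshold $\tau=\sqrt K$. The second term is free of $\kappa$ but depends on the metric, and we construct a norm within a factor two of total variation for which it becomes $\sqrt{pK/(nN)}$.

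## 1. Introduction

This paper concerns the accuracy with which two documents can be compared through the topics they cover.

A topic model represents each document by a mixing measure, whose atoms are the topics and whose weights are the topic proportions. Bing, Bunea and Niles-Weed [3] gave an axiomatic case for comparing such measures in the Wasserstein distance. They also proved the first minimax lower bound for estimating that distance. Combined with an upper bound of Bing, Bunea, Strimas-Mackey and Wegkamp [4], their result identifies the polynomial dependence of the risk on the dimensions and sample sizes.

Two questions remain.

(i) What is the cost of not knowing the mixture weights? The two bounds differ by logarithmic factors and by the cube of a condition number.

(ii) What is the cost of not knowing the mixture components, and is it the same for all equivalent metrics on topics?

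We answer (i) for all sparsity levels $\tau\ge 3$ outside a polylogarithmic window below $K$. We answer (ii) for total variation and for the hardest equivalent metric.

## 2. Our contributions

### 2.1. Background on topic models

Let $\Delta_p$ be the probability simplex in $\mathbb R^p$, and let $A$ be a $p\times K$ matrix with columns $A_k\in\Delta_p$, where $K\ge2$. A document with weights $\alpha\in\Delta_K$ consists of $N$ independent words drawn from $A\alpha$. Its mixing measure is $\sum_k\alpha_k\delta_{A_k}$. For two documents with weights $\alpha$ and $\beta$, the target is
$$W=\min_{\pi}\sum_{k,l}\pi_{kl}\,d(A_k,A_l),$$
where $\pi$ ranges over couplings of $\alpha$ and $\beta$. As in [3], $d$ is a metric on $\Delta_p$ with
$$c_d\,\mathrm{TV}\le d\le C_d\,\mathrm{TV},\qquad \mathrm{TV}(u,v)=\tfrac12\|u-v\|_1. \tag{1}$$
We write $\Lambda=C_d/c_d$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

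Let $\bar\kappa_\tau\le1$ be the restricted condition number of $A$, recalled in Section 3.1. For $\tau$-sparse weights, Theorem 3 of [3] bounds the minimax risk from below by a multiple of
$$\frac{c_d}{\Lambda}\left(\bar\kappa_\tau^2\sqrt{\frac{\tau}{N\log^2\tau}}+\sqrt{\frac{pK}{nN\log^2p}}\right). \tag{2}$$
Under further conditions, including one that ensures support recovery, the estimator of [4] has risk at most a multiple of
$$C_d\sqrt{\log(n\vee p\vee N)}\left(\frac1{\bar\kappa_\tau}\sqrt{\frac\tau N}+\frac1{\bar\kappa_\tau^2}\sqrt{\frac{pK}{nN}}\right); \tag{3}$$
see Theorem 2 of [3].

### 2.2. The cost of unknown mixture weights

Define
$$\rho=\min\left\{1,\ \frac1\kappa\sqrt{\frac{\tau\log(eK/\tau)}N}\right\}.$$
Theorem 2 gives the lower bound $c_d\rho$ over matrices with $\bar\kappa_\tau\ge\kappa$, and Theorem 1 shows that it is sharp. When $\rho<1$, it exceeds the first term of (2), evaluated at $\bar\kappa_\tau=\kappa$, by the factor
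$$\Lambda\,\kappa^{-3}\,\log\tau\,\sqrt{\log(eK/\tau)}.$$

Related problems suggest a smaller rate. The total variation distance between directly observed distributions on $\tau$ points can be estimated at rate $\sqrt{\tau/(N\log\tau)}$ when $\log N\asymp\log\tau$ [9]. The tolerant testing bounds of Canonne, Jain, Kamath and Li [5] extend the corresponding lower bound to equivalent metrics. For direct observations, this already answers the question about the logarithm raised in [3]. In the sparse Gaussian sequence model, Collier, Comminges and Tsybakov [6] show that the $\ell_1$ norm becomes logarithmically easier to estimate than the vector once $\tau\ge\sqrt K$.

In our problem no such gain appears at $\sqrt K$, because the Wasserstein distance responds to the number of active topics in a cluster of similar ones. We hide a random number of active topics in each cluster and match about $\log K$ moments of this number under two priors. The number has bounded mean, and the resulting gap in $W$ does not shrink as more moments are matched.

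Several ingredients have precedents. Priors with a multiplicative gap are used in [3, 5, 11], and moment matching on the integers in [12]. Our choice of nodes adapts Špalek's dual polynomial for OR [13]. The condition number is controlled by the expander argument of Berinde et al. [2]. Random topic matrices were used by Arora et al. [1] to prove lower bounds for support recovery.

### 2.3. The cost of unknown mixture components

For $d=\mathrm{TV}$, Theorems 1 and 3 identify the second term as $\sqrt{pK/(nN\log p)}$. The upper bound removes both the factor $\bar\kappa_\tau^{-2}$ and a logarithmic factor from (3). It combines a cross-fitted version of Yatracos' minimum distance method [7, 16] with Fourier approximation of the absolute value, an idea that goes back to [10].

No single formula for this term holds for all metrics satisfying (1). A random coding argument, in the spirit of channel resolvability [8], yields a norm for which the term is $\sqrt{pK/(nN)}$. For another metric it disappears (Remark 2).

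Section 3 states the results. The proofs are in the two appendices.

## 3. Optimal estimation of the Wasserstein distance between mixing measures

### 3.1. Parameter spaces and the minimax risk

A word is an *anchor* if its row in $A$ has exactly one nonzero entry. Let $\Theta_A$ consist of the matrices for which every topic has an anchor, at most $p/2$ words are anchors, and every row has an entry of size at least $1/(4p)$. This is the class of [3], with its two absolute constants fixed. Let
$$\Theta_\alpha(\tau)=\{\alpha\in\Delta_K:\|\alpha\|_0\le\tau\}.$$

Let $\mathcal C_s$ be the set of nonzero $v\in\mathbb R^K$ with $\|v_S\|_1\ge\|v_{S^c}\|_1$ for some $|S|\le s$. Following [3, 4], put
$$\bar\kappa_\tau(A)=\min_{\alpha\in\Theta_\alpha(\tau)}\ \min_{v\in\mathcal C_{\|\alpha\|_0}}\frac{\|(Av)_{\operatorname{supp}(A\alpha)}\|_1}{\|v\|_1},\qquad \Theta_A(\kappa)=\{A\in\Theta_A:\bar\kappa_\tau(A)\ge\kappa\}.$$
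For distinct $a,a'\in\Delta_K$, the choice $S=\operatorname{supp}(a)$ shows that $a-a'\in\mathcal C_{\|a\|_0}$. Hence every $A\in\Theta_A(\kappa)$ satisfies
$$\|A(a-a')\|_1\ge\kappa\|a-a'\|_1,\qquad a,a'\in\Theta_\alpha(\tau). \tag{4}$$

An upper bound requires every topic to be represented in the corpus. We use the balanced design from the proof of (2). Besides the two target documents, there are $n_0\ge1$ documents with weights $e_k$ for each $k$. Their partition $g$ into topics is unknown. Thus $n=Kn_0+2$, and the number of words per topic is
$$M=n_0N\asymp nN/K.$$
The minimax risk is
$$\mathcal R_d=\inf_{\widehat W}\ \sup_{A\in\Theta_A(\kappa),\ \alpha,\beta\in\Theta_\alpha(\tau),\ g}\mathbb E|\widehat W-W|.$$
A lower bound on $\mathcal R_d$ is also a lower bound over the larger class considered in [3].

### 3.2. Finite sample upper bounds

**Assumption 1.** For a sufficiently large $C$, we have $\kappa^2N\ge C\log n$, $\ \kappa^2M\ge Cp$ and $M\ge p\log p$.

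**Theorem 1.** *Under Assumption 1, every metric satisfying (1) has*
$$\mathcal R_d\lesssim C_d\left(\rho+\sqrt{\frac{pK}{nN}}\right).$$
*Moreover,*
$$\mathcal R_{\mathrm{TV}}\lesssim\rho+\sqrt{\frac{pK}{nN\log p}}.$$

*Proof.* See Appendix B.1. ∎

No lower bound on the nonzero weights and no support recovery condition is needed. The estimator uses exhaustive search, and we make no claim of computational efficiency.

### 3.3. Minimax lower bounds

**Assumption 2.** For a sufficiently small $c$ and a sufficiently large $C$,
$$\tau\ge3,\qquad K\ge\tau(C\Lambda\log K)^5,\qquad \kappa\le c/\Lambda,\qquad p\ge 5K,\qquad N\rho\le p.$$

The last condition holds whenever documents are no longer than the dictionary. The next theorem is our main result.

**Theorem 2.** *Under Assumption 2, every metric satisfying (1) has*
$$\mathcal R_d\gtrsim c_d\,\rho.$$
*The bound holds for a single known matrix $A\in\Theta_A(\kappa)$, whatever the weights of the other documents.*

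*Proof.* See Appendix A.2. ∎

**Theorem 3.** *Let $\kappa\le1/32$, $\ p\ge 5K\vee C$ and $M\ge p\log p$.*

*(a) We have $\mathcal R_{\mathrm{TV}}\gtrsim\sqrt{pK/(nN\log p)}$.*

*(b) There is a metric $d_*$, induced by a norm and depending on $(p,K,n,N)$, such that $\mathrm{TV}\le d_*\le2\,\mathrm{TV}$ and $\mathcal R_{d_*}\gtrsim\sqrt{pK/(nN)}$.*

*Both bounds hold when all mixture weights are known.*

*Proof.* See Appendix A.3. ∎

Together, the three theorems give exact rates.

**Corollary 1.** *Under Assumption 1, and Assumption 2 with $\Lambda=2$,*
$$\mathcal R_{\mathrm{TV}}\asymp\rho+\sqrt{\frac{pK}{nN\log p}},\qquad \sup_{\mathrm{TV}\le d\le2\mathrm{TV}}\mathcal R_d\asymp\rho+\sqrt{\frac{pK}{nN}}.$$

For example, the assumptions hold for large $K$ if $\kappa$ is a small constant, $\tau=\lfloor K^{0.9}\rfloor$, $p=5K$ and $N=n_0=K$.

**Remark 1 (An upper limit on $N$ is necessary).** Suppose $A$ is known, and discard the topics whose anchors are absent from the first half of a document. The expected discarded weight is at most $\sum_k\alpha_ke^{-\lfloor N/2\rfloor\alpha_k/(4p)}\lesssim\tau p/N$, and at most $\tau$ topics remain. Minimum distance estimation on these topics, using the second half, has $\ell_1$ risk $O(\kappa^{-1}(\sqrt{\tau/N}+\tau p/N))$. The logarithm in $\rho$ therefore disappears when $N\ge\tau p^2$.

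**Remark 2 (The second term can vanish).** Take $d=\min\{\mathrm{TV}/\kappa,1\}$. By (4), distinct topics are at distance one, so $W=\mathrm{TV}(\alpha,\beta)$. Lemmas 6 and 7 give $\mathcal R_d\lesssim\rho$ under Assumption 1. This is consistent with (2), whose second term is proved with nearly identical topics.

We do not determine the exact first term when $\tau$ is within a polylogarithmic factor of $K$. The following bound covers that range and has the correct dependence on $\kappa$.

**Proposition 1.** *Let $3\le\tau\le K$, $\ \kappa\le1/32$, $\ p\ge5K\vee\kappa^{-2}$ and $\kappa^2N\ge\tau\log\tau$. Every metric satisfying (1) has*
$$\mathcal R_d\gtrsim\frac{c_d}{\Lambda\kappa}\sqrt{\frac{\tau}{N\log\tau}}.$$

*Proof.* See Appendix A.4. ∎

For bounded $\Lambda$, the gap left in that range is $O(\sqrt{\log K\log\log K})$.

## Appendix A. Proofs of the lower bounds

For a probability vector $r$ and a vector $\psi$ supported in $\operatorname{supp}(r)$, write $\|\psi\|_r^2=\sum_i\psi_i^2/r_i$. Lemmas 1–5 are stated and proved in Appendix A.5.

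### A.1. A family of topic matrices

Put $\gamma=1/p$, $\ \eta=8\kappa\le1/4$ and $p_0=p-K\ge4K$. Reserve a word $a_k$ for each topic. Call the other $p_0$ words *ordinary*, and let $U$ be uniform on them. Take distributions $B_k$ and $G_k$ on the ordinary words, with the support of every $B_k$ disjoint from that of every $G_l$. Define
$$P_k=(\tfrac12-\eta)U+\eta B_k+\tfrac12G_k,\qquad A_k=(1-\gamma)P_k+\gamma\delta_{a_k}. \tag{5}$$
Since $P_k\ge U/4$, all entries of $A$ in ordinary rows are at least $1/(4p)$. Thus $A\in\Theta_A$.

We claim that $A\in\Theta_A(\kappa)$ whenever
$$\|Bv\|_1\ge\tfrac14\|v\|_1\qquad\text{for all }v\in\mathcal C_\tau. \tag{6}$$
Indeed, $\|Pv\|_1\ge|\mathbf 1^\top v|$. Restricting to the supports of the $B_k$ also gives $\|Pv\|_1\ge\eta\|Bv\|_1-|\mathbf 1^\top v|/2$. Hence $\|Pv\|_1\ge\eta\|v\|_1/6$ on $\mathcal C_\tau$. Every $A\alpha$ is positive on all ordinary words, so $\bar\kappa_\tau(A)\ge(1-\gamma)\eta/6\ge\kappa$.

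We will use the following choices of $G_k$. Given $t\ge1$, take a Sylvester–Hadamard matrix of order between $t+1$ and $2t$, with columns indexed by words. Let $G^0$ be uniform on these words. For $j\in[t]$, let $G^{j,\pm}$ be uniform on the words where the $j$th nonconstant row equals $\pm1$. Then
$$G^{j,+}+G^{j,-}=2G^0, \tag{7}$$
and any two of these $2t+1$ distributions are at total variation distance at least $1/2$. If the $G_k$ are chosen among them, then
$$G_k\ne G_l\ \Longrightarrow\ d(A_k,A_l)\ge c_d/8,\qquad G_k=G_l\ \Longrightarrow\ d(A_k,A_l)\le C_d(\eta+\gamma). \tag{8}$$

### A.2. Proof of Theorem 2

For a small universal constant $c_1$, set
$$\xi=\frac K\tau,\qquad m=\left\lfloor\frac{\xi}{400\log K}\right\rfloor,\qquad \mu=\frac{\log\xi}{20},\qquad w=\frac{c_1\rho}{\tau}.$$
We call a quantity *negligible* if it tends to zero, uniformly in all parameters, as the constant $C$ in Assumption 2 grows. Note that $\xi\ge C^5$.

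**Step 1: the matrix.** Single out one topic, labelled $0$. Form $b$ blocks of $2m$ further topics, labelled $(j,l,\pm)$ with $j\in[b]$ and $l\in[m]$. The number $b\le\tau$ is chosen below. The remaining topics will have weight zero.

Let $q=16\tau$ and $D=\lfloor p_0/(3q)\rfloor$. Then $Dq\ge p_0/6$ and $D\ge\xi/24\ge(256\vee13m)\log K$. On a set of $Dq$ ordinary words, take the distributions $B_k$, $k\ne0$, given by Lemma 4. Let $\bar B$ be uniform on this set. Let $B_0$ be uniform on $\lfloor p_0/3\rfloor$ other ordinary words.

Since $B_0$ has disjoint support from the other columns, Lemma 4(i) gives $\|Bv\|_1\ge\|v_S\|_1-\|v\|_1/4$ for all $v$ and all $|S|\le\tau$. This implies (6).

At least $p_0/3\ge2(m\vee b)$ words remain for the $G_k$. Topic $0$ and the unused topics receive $G^0$. The two topics $(j,l,\pm)$ will always receive a complementary pair as in (7).

**Step 2: information bounds.** For a block $j$ and $\theta\in\mathbb R^m$, define
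$$\Phi_j\theta=w\eta\sum_l\theta_l(B_{j,l,+}+B_{j,l,-}-2\bar B),\qquad \Psi_j\theta=w\sum_l\theta_l(P_{j,l,+}+P_{j,l,-}-2P_0).$$
By (7), $\Psi_j\theta=\Phi_j\theta+2w\eta(\mathbf 1^\top\theta)(\bar B-B_0)$.

If $r\ge U/4$, then $\|\cdot\|_r^2\le4p_0\|\cdot\|_2^2$. Lemma 4(ii) and $p_0/D\le96\tau$ give $\|\Phi_j\theta\|_r^2\lesssim w^2\kappa^2\tau\|\theta\|_2^2$. Also $\|\bar B-B_0\|_r^2\le48$. Finally, $Nw^2\kappa^2\tau\le c_1^2\log(e\xi)$. For small $c_1$, we obtain
$$2N\|\Phi_j\theta\|_r^2\le\mu\|\theta\|_2^2,\qquad N\|\Psi_j\theta\|_r^2\le\mu\|\theta\|_2^2+\frac\mu\tau(\mathbf 1^\top\theta)^2. \tag{9}$$

All weight vectors used below put mass at most $\tau w=c_1\rho$ outside topic $0$. Replace every observed anchor by $a_0$. This changes the joint law of the two documents by at most $2N\gamma c_1\rho\le2c_1$ in total variation. The modified documents can be simulated from samples of $P\alpha$ and $P\beta$, and the rest of the corpus has the same law under every hypothesis. To apply Lemma 1, it therefore suffices to find two priors under which the samples of $P\alpha$ and $P\beta$ have negligibly different laws.

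We will use one counting identity. Let $T,T'$ be independent uniform subsets of $[m]$ of sizes $u,u'$. Expanding $(1+(e^\mu-1))^{|T\cap T'|}$ gives
$$\mathbb E\,e^{\mu|T\cap T'|}=\sum_{k=0}^m(e^\mu-1)^k\frac{\binom uk\binom{u'}k}{\binom mk},\qquad\text{and}\qquad \frac{\binom uk^2}{\binom mk}\le\frac{(u^2/m)^k}{k!}. \tag{10}$$

**Step 3: the case $\tau\le\xi^{9/20}$.** Take $b=1$, and give topic $(1,l,\pm)$ the distribution $G^{l,\pm}$. Let $s=\lfloor(\tau-1)/2\rfloor\ge\tau/4$. For an $s$-subset $T$ of $[m]$, put
$$\alpha_T=e_0+w\sum_{l\in T}(e_{1,l,+}+e_{1,l,-}-2e_0)\in\Theta_\alpha(\tau).$$
Let $T,T'$ be independent uniform $s$-subsets. The first prior is $(\alpha,\beta)=(\alpha_T,\alpha_T)$, and the second is $(\alpha,\beta)=(\alpha_T,\alpha_{T'})$. Here $\log K\le2\log\xi$, so $e^\mu s^2/m\lesssim\xi^{-1/20}\log\xi$ is negligible.

We have $P\alpha_T=r_*+\Phi_1\mathbf 1_T$, where
$$r_*=(\tfrac12-\eta)U+\eta\{(1-2sw)B_0+2sw\bar B\}+\tfrac12G^0\ge U/4.$$
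For $N'\in\{N,2N\}$, Lemma 2 together with (9) and (10) gives
$$\big\|\mathbb E(P\alpha_T)^{\otimes N'}-r_*^{\otimes N'}\big\|_1^2\le\exp(e^\mu s^2/m)-1.$$
Use $N'=2N$ for the first prior, and $N'=N$ for each document under the second. Both marginal laws are then negligibly far from $r_*^{\otimes2N}$.

Under the first prior, $W=0$. Under the second, $T\cap T'=\emptyset$ with probability at least $1-s^2/m$, and on this event (8) gives $W\ge c_dsw/4$. Lemma 1 yields $\mathcal R_d\gtrsim c_dsw\gtrsim c_d\rho$.

**Step 4: priors for the case $\tau>\xi^{9/20}$.** Take $b=\lfloor\tau/9\rfloor$, and give topic $(j,l,\pm)$ the distribution $G^{j,\pm}$. Each block now consists of two clusters of $m$ similar topics. Set
$$L=\lceil6400\Lambda\rceil,\qquad \ell=\lceil\log K\rceil,\qquad \bar u=1+L\ell^2,\qquad z=(e^\mu-1)\frac{\bar u^2}m+\mu\frac{\bar u^2}\tau.$$
In this case $\log K\le4\log\tau$ and $\Lambda^2\le\xi^{2/5}\le\tau^{8/9}$. Also $\Lambda^2\log^4K\le\xi^{4/5}$. Consequently,
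$$\frac z\ell\lesssim\Lambda^2\log^4K\,(\xi^{-19/20}+\tau^{-1})\lesssim\xi^{-3/20}+\tau^{-1/9}\log^4\tau,\qquad \frac{\bar u^2}\tau\lesssim\tau^{-1/9}\log^4\tau,$$
and $\bar u/m\lesssim\xi^{-1/5}$. For large $C$ we therefore have
$$z\le e^{-5}\ell,\qquad \bar u\le m\wedge b,\qquad b\,e^{-2b/\bar u^2}\ \text{ is negligible}. \tag{11}$$

Let $\nu_0,\nu_1$ be the laws in Lemma 3(a). Under prior $i\in\{0,1\}$, draw $Z_1,\dots,Z_b$ independently from $\nu_i$, and put $u_j=1+Z_j\in\{0,\dots,\bar u\}$. The first moments agree, so $\mathbb Eu_j\le1+5/L\le2$ under both priors. Given these counts, draw independent uniform $u_j$-subsets $T_j$ of $[m]$. If $\sum_ju_j\le4b$, set
$$\alpha=e_0+w\sum_{j=1}^b\sum_{l\in T_j}(e_{j,l,+}+e_{j,l,-}-2e_0). \tag{12}$$
Otherwise set $\alpha=e_0$; by Hoeffding's inequality and (11), this has negligible probability. Under both priors, let $\beta$ be given by (12) with every $T_j=\{1\}$. Both vectors have at most $8b+1\le\tau$ nonzero entries.

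**Step 5: separation.** Let $\bar\alpha,\bar\beta$ be the distributions induced by $\alpha,\beta$ on the clusters, with topic $0$ as a cluster of its own. When (12) applies,
$$w\sum_j|Z_j|\le\mathrm{TV}(\bar\alpha,\bar\beta)\le2w\sum_j|Z_j|.$$
Every coupling of $\alpha$ and $\beta$ moves mass at least $\mathrm{TV}(\bar\alpha,\bar\beta)$ between clusters, and some coupling moves exactly that much. The mass of $\beta$ outside topic $0$ is $2bw$. By (8),
$$\frac{c_dw}8\sum_j|Z_j|\le W\le2C_dw\Big(\sum_j|Z_j|+b(\eta+\gamma)\Big).$$

Under prior $1$, every $|Z_j|\ge1$, so $W\ge c_dbw/8$ whenever (12) applies. Under prior $0$, Markov's inequality gives $\sum_j|Z_j|\le100b/L$ with probability at least $0.95$. Assumption 2 ensures $\eta+\gamma\le1/(64\Lambda)$. Hence, under prior $0$, $W\le c_dbw/16$ with probability at least $0.9$.

**Step 6: indistinguishability.** Change the prior from $\nu_0$ to $\nu_1$ one block at a time. When changing block $j$, condition on the sets $T_i$ for $i\ne j$. By Hoeffding's inequality, $\sum_{i\ne j}u_i\le3b$ except with probability $e^{-2b/\bar u^2}$. On that event (12) applies for every value of $T_j$, and
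$$P\alpha=r+\Psi_j\mathbf 1_{T_j}$$
for a fixed probability vector $r\ge U/4$.

Let $\sigma$ be the difference of the two laws of $u_j$. Apply Lemma 2 with $H=\mu(I+\mathbf 1\mathbf 1^\top/\tau)$, as permitted by (9). Then use (10) and expand $e^{\mu uu'/\tau}$. The squared $\ell_1$ distance between the two conditional laws of the sample is at most
$$\sum_{k=0}^m\sum_{i\ge0}\frac{(e^\mu-1)^k}{\binom mk}\frac{(\mu/\tau)^i}{i!}\left(\int\binom uk u^i\,d\sigma(u)\right)^2.$$
The integral vanishes if $k+i\le\ell$, and its absolute value never exceeds $\binom{\bar u}k\bar u^i$. By (10), the binomial theorem and (11), the sum is at most
$$\sum_{t>\ell}\frac{z^t}{t!}\le\sum_{t>\ell}\Big(\frac{ez}t\Big)^t\le e^{-4\ell}\le K^{-4}.$$

Summing over blocks, the two marginal laws differ by at most $b(K^{-2}+e^{-2b/\bar u^2})$ in total variation, which is negligible. Step 5 and Lemma 1 give $\mathcal R_d\gtrsim c_dbw\gtrsim c_d\rho$. ∎

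### A.3. Proof of Theorem 3

In (5), let the $B_k$ be distinct point masses, so that (6) holds. Choose $2h$ further ordinary words, numbered $1,\dots,2h$, where $h=\lfloor(p-2K)/2\rfloor\ge p/4$. Let $G_k$ be uniform on them for $k\ge2$. For $x\in[-1,1]^h$ and $0<\varepsilon\le1$, let $G_1$ give words $2j-1$ and $2j$ the masses $(1\pm\varepsilon x_j)/(2h)$. Then
$$A_1(x)=A_1(0)+\sum_jx_j\psi_j,\qquad \psi_j=a(\delta_{2j-1}-\delta_{2j}),\qquad a=\frac{(1-\gamma)\varepsilon}{4h},$$
and $\|\psi_j\|^2_{A_1(x)}\le8\varepsilon^2/p$. Fix $g$, $\alpha=e_1$ and $\beta=e_2$. The only data that depend on $x$ are $M+N\le2M$ independent draws from $A_1(x)$.

(a) For $d=\mathrm{TV}$, we have $W(x)=W(0)+a\|x\|_1$. Take $\varepsilon=c\sqrt{p\log p/M}$. Lemma 5 with $\lambda=1$ gives a lower bound of order $ah/\log(eh)\asymp\sqrt{p/(M\log p)}$.

(b) Take $\varepsilon=c\sqrt{p/M}$. For $x\in\{\pm1\}^h$, let $\mathcal L_x$ be the likelihood ratio of the data with respect to $x=0$. For small $c$,
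$$\mathbb E_0\mathcal L_x^2\le(1+4\varepsilon^2)^{2M}\le e^{h/32}.$$
Draw a list $\mathcal S$ of $\lceil e^{h/16}\rceil$ independent uniform sign vectors. Let $\mathcal L_{\mathcal S}$ be the average of $\mathcal L_x$ over the list, and $\bar{\mathcal L}$ its average over the cube. By independence,
$$\mathbb E_{\mathcal S}\mathbb E_0(\mathcal L_{\mathcal S}-\bar{\mathcal L})^2\le e^{h/32}/|\mathcal S|\le1.$$
We may therefore fix a list for which the two mixtures are within $1/2$ in total variation. Define
$$d_*(u,v)=\mathrm{TV}(u,v)+\frac12\max_{s\in\mathcal S}\Big|\sum_{j=1}^hs_j\{(u-v)_{2j-1}-(u-v)_{2j}\}\Big|.$$
This metric is induced by a norm and lies between $\mathrm{TV}$ and $2\,\mathrm{TV}$.

On $\{\pm1\}^h$, we have $W(x)=W_0+a\max_{s\in\mathcal S}|s^\top x|$ for a constant $W_0$. The maximum equals $h$ if $x\in\mathcal S$. For uniform $x$, it exceeds $h/2$ with probability at most $2|\mathcal S|e^{-h/8}\le0.1$. Lemma 1 gives a lower bound of order $ah\asymp\sqrt{p/M}$. ∎

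### A.4. Proof of Proposition 1

Let $b=\lfloor(\tau-1)/2\rfloor$. In (5), give topic $0$ the distribution $G^0$, and give topics $(j,\pm)$, $j\in[b]$, the distributions $G^{j,\pm}$. For these $2b+1$ topics, let the $B_k$ be uniform on disjoint sets of $\lfloor p_0/(4\tau)\rfloor$ words. Give every other topic $G^0$, and a point mass $B_k$ on a word of its own. This uses at most $p_0/4+2K\le p_0$ words, and (6) holds because the supports are disjoint.

Set $\beta_0=1/2$ and $\beta_{j,\pm}=1/(4b)$. For $x\in[-1,1]^b$, let
$$\alpha(x)=\beta+w\sum_jx_j(e_{j,+}+e_{j,-}-2e_0),\qquad w=\frac c\kappa\sqrt{\frac{\log(eb)}{N\tau}}\le\frac1{8b}.$$
Then $\alpha_0(x)\ge1/4$ and $\alpha_{j,\pm}(x)\ge1/(8b)$. Put $\psi_j=w(A_{j,+}+A_{j,-}-2A_0)$. Using (7), and treating ordinary words and anchors separately,
$$N\|\psi_j\|^2_{A\alpha(x)}\lesssim Nw^2\tau(\kappa^2+\gamma)\lesssim c^2\log(eb).$$
By (8) and (1), $c_dw\|x\|_1/8\le W\le2C_dw\|x\|_1$. Lemma 5 with $a=c_dw/8$ and $\lambda=16\Lambda$ completes the proof. ∎

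### A.5. Lemmas used in the lower bounds

The first lemma is the method of fuzzy hypotheses [15].

**Lemma 1.** *Suppose that $W\le t$ with probability at least $0.9$ under one prior, and $W\ge t+\delta$ with probability at least $0.9$ under another. If the marginal laws of the data are within $1/2$ in total variation, then the minimax risk is at least $\delta/20$.*

*Proof.* Threshold an estimator at $t+\delta/2$. The two error probabilities of the resulting test sum to at least $1/2$. Hence the two probabilities that $|\widehat W-W|\ge\delta/2$ sum to at least $0.3$. ∎

**Lemma 2.** *Let $r$ be a probability vector, and let the columns of $\Psi$ sum to zero and be supported in $\operatorname{supp}(r)$. Let $H$ be symmetric, with $N\|\Psi\theta\|_r^2\le\theta^\top H\theta$ for all $\theta$. Then every finitely supported signed measure $\sigma$ satisfies*
$$\Big\|\int(r+\Psi\theta)^{\otimes N}d\sigma(\theta)\Big\|_1^2\le\iint e^{\theta^\top H\theta'}d\sigma(\theta)\,d\sigma(\theta').$$

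*Proof.* Work on $\operatorname{supp}(r)$. Put $\Gamma=\Psi^\top\operatorname{diag}(r)^{-1}\Psi$ and $m_k=\int\theta^{\otimes k}d\sigma$. By Cauchy–Schwarz under $r^{\otimes N}$, the left side is at most
$$\iint(1+\theta^\top\Gamma\theta')^Nd\sigma\,d\sigma=\sum_k\binom Nk m_k^\top\Gamma^{\otimes k}m_k.$$
Now use $\binom Nk\le N^k/k!$ and $0\preceq(N\Gamma)^{\otimes k}\preceq H^{\otimes k}$. ∎

**Lemma 3.** *Let $L\ge2$ and $\ell\ge1$ be integers, and let $\mathcal Z$ be either of the sets*

*(a) $\{0,\pm1\}\cup\{Lk^2:k\in[\ell]\}$,*

*(b) $\{0,\pm1\}\cup\{\pm L(2k-1):k\in[\ell]\}$.*

*There are laws $\nu_0,\nu_1$ on $\mathcal Z$ whose first $\ell$ moments agree, such that $\nu_1(\{0\})=0$ and $\int|y|\,d\nu_0(y)\le5/L$.*

*Proof.* Let $Q(y)=y(y^2-1)\prod_{\zeta\in\mathcal Z,\,|\zeta|>1}(1-y/\zeta)$, and give each $y\in\mathcal Z$ the signed mass $1/Q'(y)$. By Lagrange interpolation, this signed measure annihilates all polynomials of degree at most $|\mathcal Z|-2$, and $|\mathcal Z|-2\ge\ell$. In particular, its positive and negative parts have equal mass. This mass is at least one, because $Q'(0)=-1$.

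Normalize the negative part to obtain $\nu_0$, and the positive part to obtain $\nu_1$. Then $\nu_1(\{0\})=0$. Since $Q'(\pm1)>0$,
$$\int|y|\,d\nu_0\le\sum_{y\in\mathcal Z,\,|y|>1}\frac{|y|}{|Q'(y)|}.$$

In case (a), at $y=Lk^2$,
$$|Q'(y)|=(y^2-1)\prod_{i\le\ell,\,i\ne k}\Big|1-\frac{k^2}{i^2}\Big|\ge\frac{y^2-1}2.$$
Indeed, the omitted factors with $i>\ell$ lie in $(0,1)$, and the infinite product equals $1/2$ by Euler's product for the sine. In case (b), at $|y|=L(2k-1)$, the product for the cosine gives in the same way
$$|Q'(y)|=2(y^2-1)\prod_{i\le\ell,\,i\ne k}\Big|1-\frac{(2k-1)^2}{(2i-1)^2}\Big|\ge\frac\pi2(2k-1)(y^2-1).$$
Using $y^2-1\ge3y^2/4$, the two sums are at most $4\pi^2/(9L)$ and $2\pi/(3L)$, respectively. ∎

**Lemma 4.** *Consider at most $K$ indices, where $K\ge4$, and a collection of disjoint blocks of $2m$ indices each. Let $q=16\tau$ and $D\ge(256\vee13m)\log K$. Let $\bar B$ be uniform on $[D]\times[q]$. There are distributions $B_k$ on this set such that*

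*(i) $\|Bv\|_1\ge\|v_S\|_1-\|v\|_1/4$ for all $v$ and all $|S|\le\tau$;*

*(ii) $\|\sum_kv_k(B_k-\bar B)\|_2^2\le2\|v\|_2^2/D$ for all $v$ supported on one block.*

*Proof.* Draw $h_t(k)$ independently and uniformly from $[q]$, and let $B_k$ be uniform on $\{(t,h_t(k)):t\in[D]\}$.

(i) Fix a sequence of distinct indices $k_1,\dots,k_s$. Let $f_i$ be the fraction of $t$ for which $h_t(k_i)=h_t(k_{i'})$ for some $i'\le(i-1)\wedge\tau$. Each such collision has conditional probability at most $\tau/q=1/16$ given the earlier draws. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\sum_{i\le s}f_i>s/8\Big)\le e^{-sD/128}\le K^{-2s}.$$
With probability at least $1-1/(K-1)$, therefore, $\sum_{i\le s}f_i\le s/8$ for all sequences of all lengths.

Given $v$, order the indices by decreasing $|v_k|$. We may assume that $S$ consists of the first $\tau$. If a cell $(t,y)$ receives an index in $S$, let $k^*$ be its first index. Then
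$$\Big|\sum_{k\in\text{cell}}v_k\Big|\ge\sum_{k\in\text{cell}\cap S}|v_k|-2\sum_{k\in\text{cell},\,k\ne k^*}|v_k|.$$
Summing over these cells and dividing by $D$ gives $\|Bv\|_1\ge\|v_S\|_1-2\sum_if_i|v_{k_i}|$. By summation by parts, $\sum_if_i|v_{k_i}|\le\|v\|_1/8$.

(ii) On one block, the left side equals $D^{-2}\sum_tv^\top X_tv$, where $X_t=(\mathbf 1\{h_t(k)=h_t(k')\}-1/q)_{k,k'}$. These matrices are independent and positive semidefinite, with norm at most $2m$ and mean $(1-1/q)I$.

We use the matrix Chernoff bound [14, Theorem 1.1]. Consider a sum of independent positive semidefinite $s\times s$ matrices of norm at most $R$, and let $\theta$ be the norm of its mean. The sum has norm at least $2\theta$ with probability at most $s(e/4)^{\theta/R}$. Here this gives $\mathbb P(\|\sum_tX_t\|>2D)\le2mK^{-2}$. A union bound over blocks gives failure probability at most $1/K$. Thus (i) and (ii) hold together with positive probability. ∎

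**Lemma 5.** *Let $r_x=r_0+\sum_{j=1}^bx_j\psi_j$ be a probability vector for each $x\in[-1,1]^b$, with $N\|\psi_j\|_{r_x}^2\le e^{-5}\log(eb)$ for all $j$ and $x$. Suppose that, for some $a>0$ and $\lambda\ge1$,*
$$a\|x\|_1\le F(x)-F(0)\le\lambda a\|x\|_1.$$
*The minimax risk for estimating $F(x)$ from $N$ draws of $r_x$ is at least $c\,ab/(\lambda\log(eb))$.*

*Proof.* Apply Lemma 3(b) with $L=\lceil100\lambda\rceil$ and $\ell=\lceil\log(eb)\rceil$. Put $x_j=Z_j/(2L\ell)$, with the $Z_j$ drawn independently from $\nu_0$ or from $\nu_1$. Under $\nu_1$, $F(x)-F(0)\ge ab/(2L\ell)$. Under $\nu_0$, Markov's inequality gives $F(x)-F(0)\le ab/(4L\ell)$ with probability at least $0.9$.

Change the prior one coordinate at a time, conditioning on the others. By Lemma 2, each change has squared $\ell_1$ distance at most $4\sum_{k>\ell}(e^{-5}\ell)^k/k!\le4e^{-4\ell}$. The marginal laws are therefore within $be^{-2\ell}\le1/2$ in total variation, and Lemma 1 applies. ∎

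## Appendix B. Proof of the upper bounds

We repeatedly use the following consequence of the bounded differences inequality. If $\hat r$ is the empirical distribution of $t$ draws from $r\in\Delta_p$, then
$$\mathbb P\big(\|\hat r-r\|_1>\sqrt{p/t}+y\big)\le e^{-ty^2/2}. \tag{13}$$

### B.1. Proof of Theorem 1

First suppose that $g$ is known, so that we have $M$ independent draws from each topic. Let $\hat\alpha,\hat\beta$ be the estimators of Lemma 7. Given estimates $\hat d_{kl}$ of the distances between topics, let $\widehat W$ be the optimal transport cost between $\hat\alpha$ and $\hat\beta$ for the costs $\hat d_{kl}$, truncated to $[0,C_d]$. Changing first the costs and then the marginals gives
$$|\widehat W-W|\le\max_{k,l}|\hat d_{kl}-d(A_k,A_l)|+\frac{C_d}2\big(\|\hat\alpha-\alpha\|_1+\|\hat\beta-\beta\|_1\big).$$
The second term has expectation $O(C_d\rho)$ by Lemma 7.

For general $d$, take $\hat d_{kl}=d(\hat A_k,\hat A_l)$, where $\hat A_k$ is the empirical distribution of topic $k$. By (13) and $K\le p$, the first term has expectation $O(C_d\sqrt{p/M})$. For $d=\mathrm{TV}$, use Lemma 8 instead.

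When $g$ is unknown, run the same procedure with the partition given by Lemma 6. The target does not depend on the labels of the topics. The risk therefore increases by at most $C_d\,\mathbb P(\hat g\ne g)\lesssim C_de^{-c\kappa^2N}\lesssim C_d\rho$. ∎

### B.2. Lemmas used in the proof of Theorem 1

Assumption 1 is in force throughout.

**Lemma 6.** *There is an estimator $\hat g$ of the partition with $\mathbb P(\hat g\ne g)\lesssim e^{-c\kappa^2N}$.*

*Proof.* We may assume that $n_0\ge2$. All partitions below have $K$ groups of size $n_0$. For two distinct partitions $g_1,g_2$, fix a largest collection of disjoint pairs of documents that are apart in $g_1$ and together in $g_2$. Let $h(g_1,g_2)$ be its size. Let $t(g_1,g_2)$ be the least number of documents that must be reassigned to turn one partition into the other.

We claim that $t\le3h$. Take a group of $g_2$ whose largest overlap with a group of $g_1$ is $a$. It supplies $\min\{\lfloor n_0/2\rfloor,n_0-a\}$ pairs. If $a>n_0/2$, match it to that group of $g_1$, at a cost of $n_0-a$ reassignments. These matches are distinct. Match the remaining groups arbitrarily, at a cost of at most $n_0\le3\lfloor n_0/2\rfloor$ each. This proves the claim.

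Split each document into halves. Let $Y_i$ be the frequency vector of the second half of document $i$. Let $X_i^{g_1}$ be the average of the first-half frequency vectors over the $g_1$-group of $i$. Say that $g_1$ *defeats* $g_2$ if
$$\sum_{(i,i')}\operatorname{sign}(X_i^{g_1}-X_{i'}^{g_1})^\top(Y_i-Y_{i'})>\kappa h(g_1,g_2)/2,$$
where the sum is over the chosen pairs. Let $\hat g$ be an undefeated partition if one exists, and arbitrary otherwise.

Condition on the first halves. If $g_2=g$, the sum has mean zero. By (13), all first-half averages over true groups are within $\kappa/4$ of their topics in $\ell_1$, except with probability $Ke^{-c\kappa^2M}\lesssim e^{-c'\kappa^2N}$. On this event, if $g_1=g$, each summand has mean at least $\kappa$, because distinct topics are at least $2\kappa$ apart in $\ell_1$ by (4).

By Hoeffding's inequality over the second-half words, each comparison involving $g$ has the wrong outcome with probability at most $e^{-c\kappa^2Nh}$. At most $(nK)^t\le n^{2t}$ partitions are at distance $t$ from $g$. Hence $g$ defeats every other partition and is defeated by none, except with probability
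$$2\sum_{t\ge1}n^{2t}e^{-c\kappa^2Nt/3}\lesssim e^{-c'\kappa^2N}.\qquad∎$$

**Lemma 7.** *If $g$ is known, there is an estimator $\hat\alpha\in\Theta_\alpha(\tau)$ with $\mathbb E\|\hat\alpha-\alpha\|_1\lesssim\rho$, and likewise for $\beta$.*

*Proof.* Split the sample from each topic into halves, giving independent empirical matrices $A'$ and $A''$. Let $X$ be the frequency vector of the target document. With $\operatorname{sign}(0)=1$, define
$$\mathcal F=\{\operatorname{sign}(A'v):\|v\|_0\le2\tau\},\qquad \|y\|_{\mathcal F}=\max_{f\in\mathcal F}|f^\top y|,\qquad \hat\alpha\in\operatorname*{argmin}_{a\in\Theta_\alpha(\tau)}\|X-A''a\|_{\mathcal F}.$$

Let $\epsilon$ be the largest $\ell_1$ error of a column of $A'$ or $A''$, and put $v=\hat\alpha-\alpha$. Using (4) and the test function $\operatorname{sign}(A'v)$,
$$(\kappa-\epsilon)\|v\|_1\le\|A'v\|_1\le\|A''v\|_{\mathcal F}+2\epsilon\|v\|_1\le2\|X-A''\alpha\|_{\mathcal F}+2\epsilon\|v\|_1.$$
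By (13), $\mathbb P(\epsilon>\kappa/6)\le2Ke^{-c\kappa^2M}\lesssim\rho$. When $\epsilon\le\kappa/6$,
$$\|v\|_1\le\frac4\kappa\Big(\|X-A\alpha\|_{\mathcal F}+\sum_k\alpha_k\|A_k''-A_k\|_{\mathcal F}\Big). \tag{14}$$

Condition on $A'$. The class $\mathcal F$ is a union of at most $(eK/\tau)^{2\tau}$ classes of VC dimension at most $2\tau$, one for each support. For $t$ independent draws, the expected uniform deviation over one such class is $O(\sqrt{\tau/t})$ [7, Chapters 3–4]. By bounded differences, this deviation is sub-Gaussian about its mean, with variance parameter $O(1/t)$. The expected deviation over $\mathcal F$ is thus $O(\sqrt{\tau\log(eK/\tau)/t})$.

Apply this to each term in (14), with $t=N$ or $t\ge\lfloor M/2\rfloor\gtrsim N$. Together with $\|v\|_1\le2$, this proves the lemma. ∎

The rate in the last lemma is that of [9] for a single pair. We give a separate construction because we need all pairs at once, with no upper limit on $M$.

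**Lemma 8.** *If $g$ is known, there are estimators $\hat d_{kl}$ with*
$$\mathbb E\max_{k,l}|\hat d_{kl}-\mathrm{TV}(A_k,A_l)|\lesssim\sqrt{\frac p{M\log p}}.$$

*Proof.* Set $\hat d_{kk}=0$, and fix $k\ne l$. From each of the two topics take two disjoint subsamples, with independent $\mathrm{Poisson}(M/4)$ sizes. They fit in the available data except with probability $2e^{-M/6}\lesssim p^{-4}$. For the analysis, extend the data to infinite sequences, and count a failure to fit as a failure of the preliminary estimator below.

For each word $j$, we obtain independent Poisson counts $X_j,X_j'$ of mean $\lambda_j=MA_{jk}/4$, and $Y_j,Y_j'$ of mean $\lambda_j'=MA_{jl}/4$. Put
$$s_j=2(X_j'+Y_j')+40\log p,\qquad T_j=\sqrt{\frac{\log p}{10s_j}}.$$
By Poisson tail bounds and $M\ge p\log p$, with probability $1-O(p^{-4})$ we have $\lambda_j+\lambda_j'\le s_j$ for all $j$, and $\sum_js_j\lesssim M$. Condition on values of the $s_j$ with these properties. With $\mathrm i$ the imaginary unit, define
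$$\hat g_j=\frac2\pi\int_0^{T_j}\frac{1-\operatorname{Re}\{(1+\mathrm it)^{X_j}(1-\mathrm it)^{Y_j}\}}{t^2}\,dt,\qquad \tilde d_{kl}=\frac2M\sum_j\hat g_j.$$

*Bias.* We have $\mathbb E(1+\mathrm it)^{X_j}(1-\mathrm it)^{Y_j}=e^{\mathrm it(\lambda_j-\lambda_j')}$ and $|y|=\frac2\pi\int_0^\infty(1-\cos ty)t^{-2}dt$. By Cauchy–Schwarz,
$$\sum_j\big|\mathbb E\hat g_j-|\lambda_j-\lambda_j'|\big|\le\sum_j\frac4{\pi T_j}\lesssim\sqrt{\frac{pM}{\log p}}.$$

*Fluctuations.* Drop the index $j$, and write
$$(1+\mathrm it)^X(1-\mathrm it)^Y=(1+t^2)^{(X+Y)/2}e^{\mathrm i(X-Y)\arctan t}.$$
Replacing the modulus by one changes $\hat g$ by at most
$$\int_0^T\frac{e^{t^2(X+Y)/2}-1}{t^2}\,dt\le T^{-1}e^{T^2(X+Y)/2},$$
since the integrand is nondecreasing. After the substitution $t=\tan\phi$, what remains is
$$\frac2\pi\int_0^{\arctan T}\frac{1-\cos((X-Y)\phi)}{\sin^2\phi}\,d\phi=|X-Y|+O(1/T).$$
Here we used $T\le1$ and the boundedness of $\sin^{-2}\phi-\phi^{-2}$ on $(0,\pi/2]$.

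Since $6T^2\le1$, the Poisson moment generating function gives $\|e^{T^2(X+Y)/2}\|_{L^{12}}\le e^{sT^2}=p^{1/10}$. Also $1/T\lesssim\sqrt s$ and $\|X-Y-(\lambda-\lambda')\|_{L^{12}}\lesssim\sqrt s$. It follows that
$$\|\hat g_j-\mathbb E\hat g_j\|_{L^{12}}\lesssim p^{1/10}\sqrt{s_j}.$$
The $\hat g_j$ are conditionally independent, so the Marcinkiewicz–Zygmund inequality bounds the $L^{12}$ norm of their centered sum by $Cp^{1/10}\sqrt M$. By Markov's inequality, this sum exceeds $\sqrt{pM/\log p}$ in absolute value with probability $O(p^{-4.8}\log^6p)=O(p^{-4})$. A union bound over the $K^2\le p^2$ pairs gives
$$\mathbb P\Big(\max_{k\ne l}|\tilde d_{kl}-\mathrm{TV}(A_k,A_l)|>C\sqrt{\frac p{M\log p}}\Big)\lesssim p^{-2}. \tag{15}$$

*Truncation.* Let $\delta=3\sqrt{p/M}$, and let $\hat d_{kl}$ be the projection of $\tilde d_{kl}$ onto the interval $\mathrm{TV}(\hat A_k,\hat A_l)\pm\delta$. With $\epsilon=\max_k\|\hat A_k-A_k\|_1$,
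$$|\hat d_{kl}-\mathrm{TV}(A_k,A_l)|\le\min\{|\tilde d_{kl}-\mathrm{TV}(A_k,A_l)|,\,2\delta\}+(\epsilon-\delta)_+.$$
By (13) and $K\le p$, we have $\mathbb E(\epsilon-\delta)_+\lesssim M^{-1/2}$. Combining this with (15) proves the bound. The auxiliary randomization can be removed by taking conditional expectations given the data, which does not increase the risk. ∎
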